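\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\VP}{V_{\mathrm P}}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{Age-Energy Trade-off with Wake-up Control under Worst-Case Updates of Known Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wake-up policies that trade age-of-synchronization (AoS) for energy are usually designed for Poisson updates. We ask what can be guaranteed when only the long-run update rate is known. The server pays $c$ for each activation, activations take no time, and the source does not see the server's random choices. We give explicit randomized policies whose cost on every source is at most $(1+\sqrt{1+4/\pi})/2\approx1.254$ times the Poisson optimum. The factor is sharp and is attained by Rayleigh inter-update times. For deterministic policies the sharp factor is the golden ratio. At unit rate and as $c\to\infty$, the worst case exceeds the Poisson optimum by $(\sqrt2/\pi+o(1))(2c)^{-1/4}$. Self-correcting sources attain this excess asymptotically, and renewal sources do not.
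\end{abstract}

\section{Introduction}
A monitor in a status update system should learn of each change at the source quickly. Age-of-synchronization (AoS) measures how long the monitor has been out of date \cite{cho,aos}. A server that delivers every update at once keeps the AoS low. A server that sleeps through several updates saves energy, because one delivery makes up for all of them. How much it saves depends on the pattern of the updates, which is much harder to know than their average rate.

Huang and Gong \cite{hg} derived the average AoS and energy of the N-policy, single-sleep and multi-sleep for Poisson updates, and found the N-policy to be the best of the three. Their analysis was extended to several sources in \cite{gh}, and Ref.~\cite{xu} studied sleeping servers under age-of-information. The Poisson assumption matters here. For example, an N-policy with $N\ge2$ has unbounded AoS if the source falls silent before the $N$th update. This raises a question: \emph{among all sources of a given rate, which is the hardest for wake-up control, and how much harder is it than Poisson?}

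Several works go beyond Poisson arrivals. Ref.~\cite{li} evaluated the staleness of pull-based replication, and Ref.~\cite{he} optimized clearing systems with a known Markovian input. Arbitrary arrivals are allowed in the TCP acknowledgment problem \cite{dooly,kkr,bhore}, where the benchmark is the offline optimum on the same input. With that benchmark and additive delays, Ref.~\cite{lu} found the best ratio for Poisson input of known rate. To our knowledge, the worst case at a given rate has not been determined for AoS.

In this paper, we first define the minimax problem. We then find the exact range of costs in which immediate wake-up is minimax, and the sharp factor between the minimax and Poisson costs (Theorem~\ref{t1}). Next, we find the leading term of their difference when activations are expensive (Theorem~\ref{t2}). Both theorems assume instantaneous activations. Finally, we carry the sharp factor over to the four-state server of \cite{hg} in the limit of short wake-up and service times.

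\section{System Model}
There is one source, one server and one monitor. The source is a deterministic or random sequence $U$ of update times $0=U_1<U_2<\cdots$, which may terminate. We call $[U_n,U_{n+1})$ \emph{gap} $n$ and denote its length by $X_n$. Let $N(T)<\infty$ count the updates in $[0,T]$. The source is \emph{admissible} if $\limsup_{T\to\infty}\E N(T)/T\le\lambda$.

\begin{definition}
An update is \emph{pending} if the monitor has not been synchronized since it was generated. The AoS $\Delta(t)$ is the age of the oldest pending update, and is zero if there is none.
\end{definition}

The server sleeps at zero power and observes the updates. In an \emph{activation} at time $t$, it wakes up, clears all updates generated up to and including $t$, and returns to sleep. This takes no time and has a weighted energy cost $c>0$. An activation is skipped if nothing is pending. The cost up to time $T$ is
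\[
C(T)=c\,\#\{\text{activations in }[0,T]\}+\int_0^T\Delta(t)\,dt .
\]

A policy $A$ acts on the updates seen so far and on a random seed independent of the source. Put $J(A,U)=\limsup_T\E C(T)/T$ and $J^*(U)=\inf_AJ(A,U)$. With suprema over admissible sources, define
\[
V=\inf_A\sup_UJ(A,U),\qquad \underline V=\sup_UJ^*(U).
\]
In $V$ the server knows only $\lambda$, while in $\underline V$ it knows the law of the source. Let $V_{\det}$ be the analogue of $V$ for deterministic policies, and let $\VP$ be $J^*$ for the Poisson source of rate $\lambda$. Then $\VP\le\underline V\le V\le V_{\det}$.

Rescaling time gives $V(\lambda,c)=V(1,c\lambda^2)/\lambda$, and likewise for the other values. From now on,
\[
\lambda=1,\qquad a=\sqrt{2c}.
\]

\subsection{Wake-up Policy}
Our lower bounds hold for all policies. The upper bounds mainly use the following two kinds.
\begin{itemize}
\item \textit{\textbf{Threshold policy}}: The server activates when the AoS reaches a level $z$. The case $z=0$ is immediate wake-up, that is, the N-policy with $N=1$.
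\item \textit{\textbf{Clock policy}}: The server keeps a nondecreasing right-continuous clock $\nu(t)$, with $\nu(0-)=0$, determined by the updates in $[0,t]$. Given a period $P$, it draws $\zeta$ uniformly from $(0,P)$. It activates whenever $\nu$ passes one of $\zeta,\zeta+P,\zeta+2P,\dots$
\end{itemize}
A randomly shifted grid is a standard rounding device in online algorithms \cite{bn}. Our task is to design the clock.

\section{Analysis with Cycles and Clocks}
In this section, we first split the cost into cycles. We then derive bounds valid for every $c$, followed by the asymptotics for large $c$.

\subsection{Cycle method}
A cycle runs from one activation to the next. If it starts in gap $n$, the monitor first stays synchronized for the residual time $R_n$ until $U_{n+1}$. The AoS then grows to some value $W_n$. The cost of the cycle minus $z$ times its length is
\begin{equation}\label{cycle}
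e_n=\tfrac12(W_n-z)^2+c-\tfrac12z^2-zR_n .
\end{equation}
Completing the square in this way is familiar from age minimization, cf.~\cite{sun}. It shows that the server wants regular activations that are followed by long silences.

\begin{lemma}\label{lcycle}
Let $0<z\le a$ and let the source be nonterminating. Modify a policy so that it also activates at $T$ and at every later update. Then the original cost satisfies
\[
C(T)+2c-zT\ge\textstyle\sum_ne_n ,
\]
where the sum is over the cycles of the modified policy that start in a gap $n$ with $U_n\le T$.
\end{lemma}
\begin{IEEEproof}
These cycles and the initial segment cover $[0,T]$, and together they cost at most $C(T)+2c$. An initial segment of length $W$ costs $c+W^2/2\ge zW$.
\end{IEEEproof}

For Poisson updates, $R_n$ has conditional mean $1$. If $c-z^2/2-z=0$, Lemma~\ref{lcycle} gives $J\ge z$. The threshold $z$ achieves $(c+z^2/2)/(1+z)=z$. The benchmark is therefore
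\begin{equation}\label{poisson}
\VP=\sqrt{1+2c}-1,\qquad \frac c{\VP}=\frac{1+\sqrt{1+2c}}2 .
\end{equation}

\subsection{Analysis for every activation cost}
\subsubsection{Deterministic policies}
Immediate wake-up costs at most $c$, and activating every $a$ time units costs at most $a$. Conversely, fix a deterministic policy. After update $n$, let $W$ be the time it would wait if no further update came. If $W=\infty$, end the source, so that $J=\infty$. Otherwise put $X_n=\max(1,W+\epsilon)$. This source is admissible, and gap $n$ costs
\[
c+W^2/2\ge\min(c,a)\max(1,W)\ge\frac{\min(c,a)}{1+\epsilon}X_n .
\]
Hence $V_{\det}=\min(c,a)$. By (\ref{poisson}), $V_{\det}/\VP$ increases up to $c=2$ and then decreases.

\subsubsection{Rayleigh source}
Consider a renewal source whose gaps have hazard rate $h(t)\le t/c$. While an update is pending, $\Delta(t)$ is at least the time since the last update, so the update intensity is at most $\Delta(t)/c$. The expected number of updates that find another one pending is thus at most $\E\int_0^T\Delta\,dt/c$. Each of the remaining updates, except the first, is preceded by its own activation. So $c\,\E N(T)\le\E C(T)+c$, and
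\begin{equation}\label{ray}
J^*(U)\ge c/\E X_1 .
\end{equation}
The Rayleigh law $\Pr(X_1>t)=e^{-\pi t^2/4}$ has mean $1$ and hazard rate $\pi t/2$. Therefore $\underline V=V=c$ for $c\le2/\pi$.

\subsubsection{Clock policies}
As in randomized ski rental \cite{kkr}, we look for a clock that makes the source indifferent between gap lengths. Let
\[
M(u)=\sqrt{2/\pi}\int_0^\infty e^{-ux-x^2/2}dx,\quad Q(t)=qM(t/\sqrt c),
\]
where $q\in\{1/2,2/3\}$. The function $M$ is convex and decreasing, with $M(0)=1$ and $M'=uM-\sqrt{2/\pi}$. Differentiating in $X$ verifies that
\begin{equation}\label{equal}
c(1-Q(X))+\int_0^X\!tQ(t)\,dt=c(1-q)+q\sqrt{\tfrac{2c}\pi}\,X .
\end{equation}
Use period $1$, and set $\nu(U_n+t)=\nu(U_n-)+1-Q(t)$ in gap $n$. Given the source, the expected number of activations in this gap is at most $1-Q(X_n)$. Update $i$ is pending at time $s\ge U_i$ with probability $(1-\nu(s)+\nu(U_i-))^+$. Three updates advance the clock by at least $1$, so
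\begin{equation}\label{meanage}
\E\Delta(U_n+t)=tQ(t)+x\,(Q(x)+Q(t)-1)^+,
\end{equation}
where $x=X_{n-1}$ and $X_0=0$.

For $q=1/2$ the last term vanishes. Summing (\ref{equal}) over the gaps, with the last gap cut at $T$, gives
\begin{equation}\label{b1}
V\le\tfrac12c+\tfrac12\sqrt{2c/\pi}.
\end{equation}
This is less than $c$ whenever $c>2/\pi$.

For $q=2/3$, put $t_0=1.1\sqrt c$. Since $M(1.1)=0.4968\ldots<1/2$, convexity and monotonicity give $Q(t)\le\frac23-\frac13\min(t/t_0,1)$. The integral over $t$ of the last term of (\ref{meanage}) is then at most
\[
\max_{0\le x\le t_0}\frac{xt_0}6\Big(1-\frac x{t_0}\Big)^2=\frac{2t_0^2}{81}<0.03c .
\]
Hence
\begin{equation}\label{b2}
V\le(\tfrac13+0.03)c+\tfrac23\sqrt{2c/\pi}.
\end{equation}

Finally, take $\nu(t)=t$ with period $P\ge1$. A grid point lying $r$ before the next update starts a period with AoS area $((P-r)^+)^2/2$. A gap of length $X$ thus contributes $f(X)=\int_0^X((P-r)^+)^2dr/(2P)$ on average. Since $f$ is concave and nondecreasing with $f(0)=0$, its tangent at $1$ has nonnegative slope and intercept. Summing this tangent over the gaps gives $J\le c/P+f(1)=(c+\frac16)/P+(P-1)/2$. For $c\ge1/3$, the best $P$ yields
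\begin{equation}\label{b3}
V\le\sqrt{2c+1/3}-\tfrac12 .
\end{equation}

We now compare these bounds with $\rho\VP$, where
\[
\rho=\tfrac12\big(1+\sqrt{1+4/\pi}\big)=1.25386\ldots
\]
For $c\le2/\pi$, (\ref{poisson}) gives $c/\VP\le\rho$, with equality at $c=2/\pi$. The ratios of (\ref{b1}) and (\ref{b2}) to $\VP$ have the form $(A_1+A_2c^{-1/2})(1+\sqrt{1+2c})$ with $A_1,A_2>0$. This is log-convex in $\log c$, so its maximum on an interval is at an endpoint.
\begin{itemize}
\item[-] On $[2/\pi,1]$, bound (\ref{b1}) has endpoint ratios $\rho$ and less than $1.229$.
\item[-] On $[1,3]$, bound (\ref{b2}) has both endpoint ratios below $1.224$.
\item[-] On $[3,\infty)$, the difference between $\rho\VP$ and (\ref{b3}) is increasing, since $\rho^2(2c+\frac13)>2c+1$. At $c=3$ it exceeds $2.063-2.017>0$.
\end{itemize}
We have proved the following result.

\begin{theorem}\label{t1}
Let the rate be $1$ and activations be instantaneous.
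\begin{enumerate}
\item[(a)] Immediate wake-up is minimax, that is, $V=c$, if and only if $c\le2/\pi$. In this range the Rayleigh renewal source has $J^*=V$.
\item[(b)] For every $c$, one of the policies above has cost at most $\rho\VP$ on all admissible sources. At $c=2/\pi$, we have $\underline V=V=\rho\VP$.
\item[(c)] $V_{\det}=\min(c,\sqrt{2c})$, and the maximum of $V_{\det}/\VP$ over $c$ is $(1+\sqrt5)/2$.
\end{enumerate}
\end{theorem}

\subsection{Analysis for large activation cost}
As $a\to\infty$, we have $\VP=a-1+O(1/a)$, while (\ref{b3}) only gives $a-\frac12+o(1)$. We now close this gap and find the next term. Both the policy and the source are built from one kernel.

\subsubsection{The kernel}
A hat denotes the Laplace transform.

\begin{lemma}\label{lkernel}
For every $\Lambda>0$ there is a nonincreasing Lipschitz function $\kappa$ on $[0,\infty)$, vanishing on $[\Lambda,\infty)$, with
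\begin{equation}\label{kernel}
\kappa(t)+2\int_0^\infty\kappa(x)\kappa(x+t)\,dx=(\Lambda-t)^+ .
\end{equation}
The function $F=1+2\hat\kappa$ has no zeros in $\operatorname{Re}s\ge0$, and
\begin{equation}\label{factor}
|F(i\omega)|^2=1+4(1-\cos\Lambda\omega)/\omega^2 .
\end{equation}
As $\Lambda\to\infty$, $\kappa(0)\to2\sqrt2/\pi$ and the total variation of $\kappa'$ stays bounded.
\end{lemma}
\begin{IEEEproof}
We use the Wiener--Hopf factorization \cite[Ch.~VI]{bertoin}. It states that the characteristic exponent of a L\'evy process that is not compound Poisson is a positive multiple of $f_+(-i\omega)f_-(i\omega)$, where $f_\pm$ are the Laplace exponents of its two ladder height subordinators.

The exponent $\omega^2+4(1-\cos\Lambda\omega)$ belongs to a Brownian motion with added jumps $\pm\Lambda$. By symmetry it equals $|f(i\omega)|^2$, where
\[
f(s)=f_0+f_1s+\int(1-e^{-st})\,\Pi(dt).
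\]
Letting $\omega\to0$ and $\omega\to\infty$ gives $f_0=0$ and $f_1=1$. The running maximum jumps by at most $\Lambda$, so $\Pi$ is carried by $(0,\Lambda]$. With $\kappa(t)=\Pi(t,\infty)/2$ we get $f(s)=sF(s)$, and hence (\ref{factor}). There are no zeros because $\operatorname{Re}f(s)\ge\operatorname{Re}s$ and $|F(i\omega)|\ge1$.

Fourier inversion of (\ref{factor}) gives (\ref{kernel}) almost everywhere. Both terms on its left are nonincreasing, so each is $1$-Lipschitz and (\ref{kernel}) holds everywhere. The integral in (\ref{kernel}) has derivative
\[
-\kappa(0)\kappa(t)+\int_0^\infty|\kappa'(x)|\kappa(x+t)\,dx .
\]
This is a difference of two monotone functions bounded by $\kappa(0)^2$. So $\kappa'$ has variation $O(1+\kappa(0)^2)$.

It follows that $\log F(s)=2\kappa(0)/s+O(|s|^{-2})$ in the right half-plane. Integrating around a large half-disc gives
\[
\kappa(0)=\frac1{4\pi}\int_{\mathbb R}\log\Big(1+\frac{8\sin^2(\Lambda\omega/2)}{\omega^2}\Big)d\omega .
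\]
The integrand is dominated by $\log(1+8/\omega^2)$. As $\Lambda\to\infty$, the phase of the sine may therefore be averaged over a period. Since $\int\log(1+A^2/\omega^2)d\omega=2\pi|A|$ and $|\sin|$ has mean $2/\pi$, the limit is $2\sqrt2/\pi$.
\end{IEEEproof}

\subsubsection{A feedback clock}
In this part, $a$ is large, the constants in $O(\cdot)$ are absolute, and $O_a(1)$ depends only on $a$. Take $\Lambda=\sqrt a$ and put
\[
k(x)=a^{-1/2}\kappa(x/\sqrt a),\qquad k_0=k(0).
\]
With $\eta=10^{-4}$ and $\delta=a^{-3/10}$, define for $|y|<\pi/(2\eta^2\delta)$
\[
\phi(y)=\delta\tan(\eta^2\delta y),\qquad \sigma(y)=\sqrt{\delta^2+\phi(y)^2}.
\]
Then $\phi'=\eta^2\sigma^2$. Also $1/\sigma$ is $\eta^2$-Lipschitz and tends to $0$ at the ends of the interval.

The clock has period $a$. Let $S(x)=\inf\{t:\nu(t)\ge x\}$ be the time at which it reaches $x$. Define the lag $y(x)=S(x)-x$, with $y(x)=0$ for $x\le0$, and its filtered version
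\begin{align}
\psi(x)&=\int_0^xk(x-x')\,dy(x')\notag\\
&=\int_0^\infty|k'(t)|\,\big(y(x)-y(x-t)\big)\,dt.\label{psi}
\end{align}
The clock runs in stages. At the start of a stage, let $y_0,\psi_0,\phi_0,\sigma_0$ be the current values of $y,\psi,\phi(y),\sigma(y)$, and put $u=\psi_0+\phi_0$. The clock jumps by $\alpha$ and then runs at speed $\beta$, where
\[
\alpha=(1+u)^+,\qquad \beta=k_0+\eta\sigma_0^2 .
\]
The stage ends at the next update, or times out after $400/\sigma_0$ if that is earlier. Let $X$ be its duration and $m=\alpha+\beta X$ its clock advance. The filter $\psi$ determines the constant in the result, and the barrier $\phi$ keeps the lag small.

\emph{Step 1: the lag is bounded.} We show by induction over stages that $-2\le\phi(y)\le21$. While this holds, $|y|=O(a^{3/10})$, and so $|\psi|=O(a^{-1/5})$ by (\ref{psi}). Then $\sigma_0\le22$, $\alpha\le23$ and $\beta<1$. During the stage,
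\[
y_0-\alpha\le y\le y_0+(X-\alpha)^+,
\]
so $|y-y_0|\le506/\sigma_0$. The Lipschitz bound on $1/\sigma$ keeps $y$ inside the interval and gives $\sigma^2\le2\sigma_0^2$. Hence $|\phi-\phi_0|<1/2$. If $\phi_0\ge20$, then $\alpha\ge20\ge X$ and $y\le y_0$. If $\phi_0\le-3/2$, then $\alpha=0$ and $y\ge y_0$. This completes the induction. It also shows that $X=O(a^{3/10})$ and $m\le25$.

\emph{Step 2: reduction to single stages.} Fix the update sequence. End the last stage at $T$, put $x_T=\nu(T-)=T+O_a(1)$, and keep $y$ constant beyond $x_T$. Let $R(x)$ be the time from $S(x)$ to the end of its stage. Over one stage, $\int R\,dx=\alpha X+\beta X^2/2\le25X$.

The interval between activations at clock values $x$ and $x+a$ costs at most $c+W^2/2=aW+(W-a)^2/2$, where
\[
W=a+y(x+a)-y(x)-R(x).
\]
Its length is $W+R(x)$. We sum over these intervals and average over $\zeta$. Since $R$ and $y$ are $O(a^{3/10})$, this gives
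\[
\E C(T)\le aT-\int R\,dx+\frac1{2a}\int\big(y(x+a)-y(x)\big)^2dx
\]
up to an error $O(a^{-7/10}T)+O_a(1)$. By (\ref{kernel}), the last term equals
\[
\iint\frac{(a-|x-x'|)^+}{2a}\,dy(x)\,dy(x')=\int\psi\,dy+\int\psi^2dx .
\]
This is the usual completion of squares by spectral factorization in linear-quadratic control. The part of $\int\psi^2dx$ beyond $x_T$ is $O_a(1)$.

Let $\Phi(y)=\int_0^y\phi\ge0$. Then $\int\phi(y)\,dy=\Phi(y(x_T))\ge0$. By convexity,
\[
\big(y(x)-y(x-t)\big)\phi(y(x))\ge\Phi(y(x))-\Phi(y(x-t)).
\]
Integrating and using (\ref{psi}) gives $\int_0^{x_T}\psi\,\phi(y)\,dx\ge0$, an argument due to Zames and Falb \cite{zf}. We add these nonnegative terms and use $\sum(X+m)=2T+O_a(1)$ to obtain
\begin{equation}\label{sumI}
\E C(T)\le(a-2)T+\sum_{\text{stages}}I+O(a^{-7/10}T)+O_a(1).
\end{equation}
Here, with all integrals taken over one stage,
\[
I=X+m-\!\int\! R\,dx+\!\int\!(\psi+\phi)\,dy+\!\int\!(\psi^2+2\psi\phi)\,dx .
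\]

\emph{Step 3: one stage.} Write $\mathcal E$ for any term that is $O((a^{-3/5}+a^{-1/5}\sigma_0^2)(1+X))$. This includes $a^{-1/2}\sigma_0(1+X)$ and $a^{-1/5}(a^{-1/5}+\sigma_0)^2$.

By Lemma~\ref{lkernel}, $k'$ extended by zero has variation $O(1/a)$. So $\psi-k_0y=k'*y$ is $O(a^{-7/10})$-Lipschitz. Within the stage, $y$ has increment $X-m$ and variation $O(1+X)$, and
\begin{gather*}
\psi=\psi_0+k_0(y-y_0)+O(a^{-7/10}),\\
0\le\phi'\le2\eta^2\sigma_0^2,\qquad |u|+|m-1|=O(a^{-1/5}+\sigma_0).
\end{gather*}
Consequently,
\begin{align*}
\textstyle\int\psi\,dy&=\psi_0(X-m)+\tfrac12k_0(X-1)^2+\mathcal E,\\
\textstyle\int\phi\,dy&\le\phi_0(X-m)+\eta^2\sigma_0^2(X^2+625),\\
\textstyle\int(\psi^2+2\psi\phi)\,dx&=u^2-\phi_0^2+\mathcal E .
\end{align*}
Substituting into $I$ gives
\begin{align*}
I\le{}&\big[(1+u-\alpha)X+(1-u)\alpha+u^2-\phi_0^2\big]\\
&+\beta\big((1-u)X-\tfrac12X^2\big)+\tfrac12k_0(X-1)^2\\
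&+\eta^2\sigma_0^2(X^2+625)+\mathcal E .
\end{align*}
If $u\ge-1$, the square bracket equals $1+\delta^2-\sigma_0^2$. Otherwise it is at most $u^2-\phi_0^2=o(1)$, while $\sigma_0^2\le4+\delta^2$. In both cases it is at most $1+\delta^2-\sigma_0^2/5$.

In the second line, the terms with $k_0$ add up to $k_0/2-k_0uX=k_0/2+\mathcal E$. Since $1-u\le4$, the rest of that line is at most $\eta\sigma_0^2(16-X^2/4)$. For large $a$, the negative multiples of $\sigma_0^2$ absorb the positive ones, including those in $\mathcal E$. Thus
\[
I\le1+\tfrac12k_0-\tfrac18\eta\sigma_0^2X^2+O\big(a^{-3/5}(1+X)\big).
\]
At a timeout $\eta\sigma_0^2X^2/8=2$, so $I<0$. There are at most $N(T)$ other stages. Averaging (\ref{sumI}) over any admissible source now gives
\begin{equation}\label{upper}
V\le a-1+\frac{\kappa(0)}{2\sqrt a}+O(a^{-3/5}).
\end{equation}

\subsubsection{A self-correcting source}
Our source shortens its gaps after long ones, in the spirit of \cite{iw}. It also makes corrections of zero sum about $a,2a,\dots,Ka$ updates later. The next lemma supplies their shapes.

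\begin{lemma}\label{lshape}
For every $\epsilon>0$ there are $K$ and smooth compactly supported functions $g_0$ on $[0,\infty)$ and $g_1,\dots,g_K$ on $\mathbb R$ with the following properties. We have $\int g_0=1$ and $\int g_i=0$ for $i\ge1$. With $H_i=\sum_{j\ge i}g_j$,
\[
\mathcal D:=g_0(0)-\sum_{i=0}^K\int\big(g_i^2+\tfrac12H_i'^2\big)\ge\frac{\sqrt2}\pi-\epsilon .
\]
For $i=0$ the integrals are over $[0,\infty)$.
\end{lemma}
\begin{IEEEproof}
Take $\kappa$ and $F$ from Lemma~\ref{lkernel}, with $\Lambda$ large. Put
\[
B(s)=\frac{1-e^{-s\Lambda}}{sF(s)},\qquad \hat H(s)=\frac{B(0)-B(s)}s .
\]
Both functions are analytic and $O(1/|s|)$ on the closed right half-plane. So $\hat H$ is the transform of a function $H$ with $H,H'\in L^2(0,\infty)$, and $H'$ has transform $-B$.

By (\ref{factor}), $|B(i\omega)|^2\le1/2$. Since $\kappa\ge0$ is supported on $[0,\Lambda]$, we have $|F(i\omega)-F(0)|\le\Lambda|\omega|F(0)$, and the same bound holds for $(1-e^{-s\Lambda})/s$ in place of $F$. Therefore $|\hat H(i\omega)|=O(\min(\Lambda,1/|\omega|))$ and $\int H^2=O(\Lambda)$.

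On the imaginary axis, (\ref{factor}) gives
\[
(1-e^{s\Lambda})\hat H=B(0)\frac{1-e^{s\Lambda}}s+\overline{\hat\kappa}+\frac{\hat\kappa}F .
\]
The first two terms are transforms of functions supported on $t\le0$. Hence $g(t)=H(t)-H(t+\Lambda)$, $t\ge0$, has transform $\hat\kappa/F$. Then $g+2\kappa*g=\kappa$, so $g(0)=\kappa(0)$. Moreover,
\[
|\hat g|^2+\tfrac12|B|^2=\frac{|F-1|^2+|F|^2-1}{4|F|^2}=\operatorname{Re}\hat g .
\]
Parseval's identity and Fourier inversion at $0$ give
\[
g(0)-\int_0^\infty\big(g^2+\tfrac12H'^2\big)=\tfrac12\kappa(0).
\]
The left side is continuous in the Sobolev norm $\|H\|_2+\|H'\|_2$. At an arbitrarily small loss, we may thus assume that $H$ is smooth with compact support.

Next we apply the IMS localization formula \cite{cfks}. Let $\chi(t)=\cos(\pi t/(2\Lambda))$ for $|t|\le\Lambda$, and $0$ otherwise. Put $H_i(t)=\chi(t)H(i\Lambda+t)$ and $g_i=H_i-H_{i+1}$. Since $\sum_i\chi^2(t-i\Lambda)=1$, we have $g_0(0)=g(0)$, $\sum\int g_i^2=\int g^2$ and
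\[
\sum_i\int H_i'^2=\int H'^2+\frac{\pi^2}{4\Lambda^2}\int H^2 .
\]
The loss is $O(1/\Lambda)$. Finally, smooth the $g_i$ and correct their integrals by adding wide flat bumps, whose Sobolev norms can be made arbitrarily small. Since $\kappa(0)/2\to\sqrt2/\pi$, the lemma follows.
\end{IEEEproof}

\emph{Step 1: the source.} Fix a small $\epsilon$ and the functions of Lemma~\ref{lshape}. Constants may now depend on them. Let $Z_n$, $n\in\mathbb Z$, be independent copies of $2\epsilon+b_*\min(E,1/\epsilon)$. Here $E$ is a unit exponential variable and $b_*$ makes the mean $1$. Then
\begin{equation}\label{nbue}
\E[Z_n-t\mid Z_n>t]\le1-2\epsilon\quad\text{for }t\ge2\epsilon ,
\end{equation}
and the variance $s_\epsilon^2$ of $Z_n$ tends to $1$ as $\epsilon\to0$.

Put $\xi_n=Z_n-1$. For a finitely supported sequence $f=(f_j)_{j\ge0}$, write $f[n]=\sum_jf_j\xi_{n-j}$. With $L=\lfloor a\rfloor$, define
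\begin{gather*}
\gamma_j=\frac1{\sqrt a}\sum_{i=0}^Kg_i\Big(\frac{j-iL}{\sqrt a}\Big),\qquad v_n=-\sum_{j\ge1}\gamma_j\xi_{n-j},\\
X_n=Z_n+\tilde v_n,\qquad \tilde v_n=\max(v_n,-\epsilon).
\end{gather*}
The gaps are stationary and finitely dependent, with $\epsilon\le X_n\le O(1)$ and $\E X_n\ge1$. So the source is admissible.

\emph{Step 2: two potentials.} Let $\cG_n$ be generated by the server's seed and $(\xi_j)_{j\le n}$. Put $G_j=1-\sum_{i=1}^j\gamma_i$ for $j\ge0$ and $G_j=0$ for $j<0$. For $j\ge0$, define
\[
w_j=G_j-G_{j-L},\quad p_j=a\sum_{i\ge0}\gamma_{j+iL},\quad b_j=p_{j+1}-p_j .
\]
These sequences vanish for $j\ge(K+2)L$. Directly from the definitions,
\begin{align}
w[n+L]&=\textstyle\sum_{i=n+1}^{n+L}(\xi_i+v_i),\label{idw}\\
\E[\,p[n+1]\mid\cG_n]&=p[n]+b[n],\label{idb}\\
\E[\,p[n+L]\mid\cG_n]&=p[n]-a\gamma[n].\label{idp}
\end{align}
Near $j=iL$ we have $p_j=\sqrt a\,H_i((j-iL)/\sqrt a)$. The conditions on $\int g_i$ give $G_j=O(a^{-1/2})$ except at $O(\sqrt a)$ indices. So $b$ and $w$ have supremum and variation $O(1)$, and $\ell^1$ norm $O(\sqrt a)$.

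Let $Y_n=-b[n]w[n]-b[n]^2/2$. Summation by parts gives
\[
\sum_jb_jw_j=a\sum_{j\ge0}G_j(\gamma_{j+1}-\gamma_j)=-a\gamma_0+a\sum_{j\ge1}\gamma_j^2 .
\]
Passing from Riemann sums to integrals,
\begin{equation}\label{meanY}
\bar Y:=\E Y_n=(s_\epsilon^2\mathcal D+o(1))\sqrt a .
\end{equation}
The first potential is $p[n]$. The second is
\[
r_n=\sum_{i=1}^{K+2}\big(\E[Y_{n+iL}\mid\cG_n]-\bar Y\big),
\]
which satisfies
\begin{equation}\label{idr}
\E[Y_{n+L}+r_{n+L}\mid\cG_n]=\bar Y+r_n .
\end{equation}
Up to a constant, term $i$ of $r_n$ is $Y_n$ with $b$ and $w$ replaced by the shifted sequences $(b_{j+iL})_{j\ge0}$ and $(w_{j+iL})_{j\ge0}$.

Call $n$ \emph{good} if the following hold whenever $n\le l<l'\le n+a^2$ and $f$ is $b$, $w$ or one of these shifts:
\begin{gather*}
|v_l|\le\epsilon,\qquad |f[l]|\le a^{1/4}\log a,\\
|f[l']-f[l]|+\Big|\sum_{i=l+1}^{l'}(\xi_i+v_i)\Big|\le\sqrt{l'-l}\,\log a .
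\end{gather*}
Each quantity is linear in the bounded variables $\xi_j$. The squared coefficients sum to $O(a^{-1/2})$ for $v_l$, to $O(\sqrt a)$ for $f[l]$, and to $O(l'-l)$ for each term in the last line. By Hoeffding's inequality, $n$ is bad with probability $O(a^{-10})$.

\emph{Step 3: the residual time.} Fix a policy, modified as in Lemma~\ref{lcycle}. Given $\cG_{n-1}$, it has a planned offset $t\in[0,\infty]$ in gap $n$. It activates in this gap exactly when $t<X_n$, and then $R_n=X_n-t$. Let $\iota_n$ be the indicator of this event, which is $\cG_n$-measurable. We claim that
\begin{equation}\label{resid}
\E[\iota_n(R_n-1-\tilde v_n+\gamma_0\xi_n)\mid\cG_{n-1}]\le0 .
\end{equation}
If $t-\tilde v_n<2\epsilon$, then $\iota_n=1$ surely and the left side is $-t$. Otherwise, (\ref{nbue}) bounds the conditional mean of $R_n$ by $1+\tilde v_n-\epsilon$, and $|\gamma_0\xi_n|\le\epsilon$ for large $a$. This proves (\ref{resid}). For good $n$, we have $\tilde v_n-\gamma_0\xi_n=-\gamma[n]$.

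\emph{Step 4: one cycle.} Fix $0<h<s_\epsilon^2\mathcal D$ and put $z=a-1+h/\sqrt a$. For a cycle from gap $n$ to gap $n'$, let $j=n'-n-L$ and
\[
\Gamma_n=\tfrac12(W_n-z)^2+\sum_{l=n+L}^{n'-1}b[l]+r_{n'}-r_{n+L}-Y_{n+L}.
\]
For $j<0$ the sum means $-\sum_{l=n'}^{n+L-1}b[l]$. The index $n'$ is a bounded stopping time. By optional stopping and (\ref{idb}), (\ref{idp}) and (\ref{idr}), $\Gamma_n$ has the same conditional mean given $\cG_n$ as
\begin{equation}\label{same}
\tfrac12(W_n-z)^2+a\gamma[n]-\bar Y+(p[n']+r_{n'})-(p[n]+r_n).
\end{equation}

We now bound $\Gamma_n$ on every path. We always have $b[l]=O(\sqrt a)$, $|Y_l|+|r_l|=O(a)$, $j>-L$ and $W_n\ge\epsilon(j+L-1)$. So $\Gamma_n\ge-O(a^{3/2})$, and $\Gamma_n\ge0$ if $j\ge a^2/2$.

Suppose that $n$ is good and $j<a^2/2$. Write $\bar b=b[n+L]$ and $\bar w=w[n+L]$. By (\ref{idw}) and goodness,
\begin{align*}
W_n-z&=j+\bar w+O(1+|j|^{1/2}\log a),\\
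\textstyle\sum_lb[l]&=j\bar b+O(|j|^{3/2}\log a),\\
r_{n'}-r_{n+L}&=O(a^{1/4}|j|^{1/2}\log^2a).
\end{align*}
If $|j|$ exceeds a large constant times $a^{1/4}\log a$, the square dominates and $\Gamma_n\ge0$. Otherwise,
\[
\Gamma_n=\tfrac12(j+\bar w+\bar b)^2+O(a^{3/8}\log^3a).
\]
Thus $\Gamma_n\ge-o(\sqrt a)$ for every good $n$.

\emph{Step 5: summation.} In (\ref{cycle}), use $-zR_n\ge-aR_n$. Then apply (\ref{resid}) and (\ref{same}), noting that $\{U_n\le T\}\in\cG_{n-1}$. The potentials telescope to $O_a(1)$. There are $O(T)$ gaps, so the bad indices contribute at least $-O(T/a)$ in expectation. Every other cycle contributes at least
\[
\bar Y+c-\tfrac12z^2-a-o(\sqrt a)=(s_\epsilon^2\mathcal D-h-o(1))\sqrt a
\]
by (\ref{meanY}), and this is positive for large $a$. Lemma~\ref{lcycle} gives $J^*(U)\ge z-O(1/a)$. Since $\epsilon$ and $h$ were arbitrary,
\begin{equation}\label{lower}
\liminf_{a\to\infty}\sqrt a\,(\underline V-a+1)\ge\sqrt2/\pi .
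\end{equation}

\subsubsection{Renewal sources}
Consider a known renewal source with $1\le\E X_1<\infty$. Once the AoS reaches $z$, let the server wait until the conditional mean time to the next update is at least $1$, and then activate. This conditional mean is right-continuous in time and equals $\E X_1$ at each update. So the extra wait $\tau$ ends by the next update, and $\E R_n\ge1$.

While the server waits, the conditional mean is below $1$. Hence $\E(\tau-t)^+\le\Pr(\tau>t)$ for all $t\ge0$. Taking $t=0$ gives $\E\tau\le1$, and integrating over $t$ gives $\E\tau^2\le2$. Thus $\E e_n\le1+c-z^2/2-z$, which vanishes at $z=\sqrt{a^2+3}-1$. The system regenerates at the first update after each activation, so $J^*(U)\le z$.

Combining this with (\ref{upper}), (\ref{lower}) and Lemma~\ref{lkernel} proves our second result.

\begin{theorem}\label{t2}
Let the rate be $1$ and activations be instantaneous. As $c\to\infty$, both $V$ and $\underline V$ equal
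\[
\sqrt{2c}-1+\Big(\frac{\sqrt2}\pi+o(1)\Big)(2c)^{-1/4}.
\]
Every renewal source with finite mean gap at least $1$ has $J^*\le\sqrt{2c+3}-1=\sqrt{2c}-1+O(c^{-1/2})$. So for large $c$, no such source attains $\underline V$.
\end{theorem}

\subsection{Analysis for the four-state server}
The server of \cite{hg} has an exponential wake-up time with mean $\theta$, preemptive exponential service with rate $\mu$, and an idle state in which an arriving update is served at once. Let $P_{\rm W},P_{\rm B},P_{\rm I}$ be the weighted powers of these states, and let the sleep power be zero. We allow any causal rule for leaving the idle and sleep states. Put $c=\theta P_{\rm W}+P_{\rm B}/\mu$, and let $D$ be the sum of a wake-up time and a service time.

For an upper bound, let this server simulate an instantaneous policy and never idle. At each simulated activation, it starts waking up if it is asleep with an update pending. By memorylessness, synchronization follows within a time stochastically at most $D$. A simulated cycle therefore contributes expected AoS area at most $\E(W_n+D)^2/2$ and expected energy at most $c$. The average cost is at most $\E D$ plus the cost of the simulated policy at activation cost $c+\E D^2/2$.

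For a lower bound, suppose that the update intensity never exceeds $P_{\rm I}/(\theta P_{\rm W})$. Each delivery requires either a completed wake-up or an update that arrives in the idle state. The expected idle energy is at least $\theta P_{\rm W}$ times the expected number of such updates. So the expected total energy is at least $c$ times the expected number of deliveries. The delivery times form an instantaneous policy, and hence the cost is at least $J^*(U)$.

We apply these two bounds to Theorem~\ref{t1}, to the Poisson source, and to (\ref{ray}) with hazard rate $\min(\pi t/2,P_{\rm I}/(\theta P_{\rm W}))$. The last source is admissible, and its mean gap tends to $1$ as the cap grows. This gives the following.

\begin{corollary}
Let $\theta+1/\mu\to0$ at unit update rate, with $c$ fixed and $P_{\rm I}/P_{\rm W}$ bounded away from zero. For the four-state server, the ratio of the minimax cost to the optimal Poisson cost has upper limit at most $\rho$. It tends to $\rho$ if $c=2/\pi$.
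\end{corollary}

\section{Numerical Results}
Table~\ref{tab} evaluates the formulas above. The column for $V$ is exact in the first row, and otherwise shows the best of (\ref{b1})--(\ref{b3}), rounded up. For comparison, we list the Poisson cost of the best N-policy with instantaneous activations, which is $\min_N\{c/N+(N-1)/2\}$.

\begin{table}[htbp]
\centering
\caption{Average Cost at Unit Update Rate.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Poisson source}&\multicolumn{2}{c|}{Worst-case source}\\
\hline
$c$&$\VP$&N-policy&$V$&$V_{\det}$\\
\hline
$2/\pi$&0.508&0.637&$2/\pi$&0.637\\
1&0.732&1&$\le0.896$&1\\
2&1.236&1.5&$\le1.479$&2\\
3&1.646&2&$\le2.012$&2.449\\
10&3.583&4&$\le4.010$&4.472\\
\hline
\end{tabular}
\end{table}

At $c=1$ and $c=2$, the clock policy costs less on every admissible source than the best N-policy costs on the Poisson source. The feedback clock is not listed, because its analysis is only asymptotic.

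\section{Conclusion}
We have studied wake-up control with instantaneous activations when only the update rate is known. With randomization, dropping the Poisson assumption raises the optimal age-energy cost by less than $25.4\%$, and the largest increase is caused by Rayleigh gaps. Without randomization, the increase can reach $61.8\%$. For expensive activations, we found the leading term of the increase and showed that renewal sources cannot produce it. The exact value of $V$ for finite $c>2/\pi$ remains open, as does the sharp factor when wake-up and service times are comparable to the gaps.

\end{document}
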